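# STOCHASTIC SEARCHING ON THE LINE: A SHORT PROOF OF ASYMPTOTIC OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning mechanism seeks an unknown point λ\* of [0,1] by taking steps of length 1/N in the direction advised by an environment. Each piece of advice is independently correct with probability p, where 1/2 < p < 1. Oommen showed that the limiting mean position tends to λ\* as N grows, by computing and then estimating the stationary distribution of the walk. We give a proof that does neither: it expands one square and lets time tend to infinity. It also bounds the limiting mean absolute error by 1/(2(2p−1)N), with the best possible constant. Replacing the square by a cube shows that the limiting position converges to λ\* with probability 1 as N → ∞.

## I. INTRODUCTION

Suppose that a robot must find a point of an interval, and that its only guide is an environment which says "left" or "right" and is sometimes wrong. This is the Stochastic Point Location Problem of Oommen [1]. His solution confines the robot to a grid and has it obey every response. His main theorem says that this scheme is asymptotically optimal: the long-run mean position approaches the target as the grid is refined. Later work has developed other schemes and estimators for the problem [2,3]. Our subject is the proof of the original theorem.

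The proof in [1] solves a second-order difference equation for the stationary probabilities by induction on each side of the target. It then argues, in three cases, that the resulting mass concentrates.

The simplest earlier route known to us shortens this by detailed balance, as is customary for the closely related up-and-down designs of statistics [4], [5, Section 2.1.3]. One locates the grid cell containing the target and balances the flow across the edges to its left, across it, and to its right. One then multiplies the ratios, bounds the normalizing constant, and sums a weighted geometric series on each side. Another route uses the exponential drift bounds of Hajek [6], which Law, Walton and Yang [7] extend to stochastic approximation. These are much more general and take more work to prove.

The proof below needs no distinguished cell, balance equation, induction, series or tail estimate. Its one observation is that a step of length h turns an error d into at most |d−h| when the advice is correct, and into at most d+h when it is wrong. Squaring removes the absolute value, so a single inequality covers both sides of the target, steps across it, and the end points. In the limit the squared errors cancel and leave the theorem. The only ingredient shared with [1] and with the detailed balance argument is the existence of a limiting distribution.

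The devices used are classical. Tracking the mean squared error goes back to Robbins and Monro [8]. Our inequality (4) is the usual inequality for the projected subgradient method, specialized to this walk; see [9, Lemma 1 and (9)] for its deterministic form. Cancelling second moments in equilibrium to bound a first moment is Kingman's device for queues [10]. Our contribution is to use them in place of the analysis in [1], which we have not seen done elsewhere.

Section II proves both theorems of [1] for 1/2 < p < 1. Section III gives a finite-time bound whenever each response is correct with conditional probability at least p > 1/2. This includes p = 1, where a limiting mean need not exist.

## II. THE STOCHASTIC POINT LOCATION PROBLEM

Fix a target λ\* ∈ [0,1] and an integer resolution N ≥ 1, and put h = 1/N. The mechanism starts at any point λ(0) of the grid {0, h, 2h, …, 1} and moves by the rule

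$$
\lambda(n+1)=\begin{cases}\min\{\lambda(n)+h,\,1\}&\text{if the response is "increase",}\\ \max\{\lambda(n)-h,\,0\}&\text{if the response is "decrease".}\end{cases}\tag{1}
$$

The correct response is "increase" when λ(n) < λ\*, and "decrease" when λ(n) > λ\*. If λ\* is a grid point, either response may be designated, once and for all, as the correct one there. Each response is correct with probability p, independently of the past. We write

$$
q=1-p,\qquad \gamma=p-q,\qquad d_n=|\lambda(n)-\lambda^*|.
$$

For 1/2 < p < 1, both responses are possible at every point. The chain (1) is therefore irreducible, and its self-loop at 0 makes it aperiodic. The distribution of a finite, irreducible, aperiodic Markov chain converges to a limit that does not depend on the start [11, Theorem 4.9]. Let λ(∞) have this limiting distribution, and put $d_\infty=|\lambda(\infty)-\lambda^*|$. As the grid is finite,

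$$
E[g(\lambda(n))]\to E[g(\lambda(\infty))]\quad\text{for every real function } g \text{ on the grid.}\tag{2}
$$

### Theorem I

*Let 1/2 < p < 1. For every λ\* ∈ [0,1], every N ≥ 1 and every starting point,*

$$
E|\lambda(\infty)-\lambda^*|\le\frac{1}{2(2p-1)N}.
$$

*In particular, the scheme is asymptotically optimal:*

$$
\lim_{N\to\infty}\ \lim_{n\to\infty}E[\lambda(n)]=\lambda^*.
$$

**Proof:** A full step in the correct direction ends at distance $|d_n-h|$ from λ\*, and a full step in the wrong direction ends at distance $d_n+h$. Truncation to [0,1] cannot increase the distance to a point of [0,1]. Hence

$$
d_{n+1}\le\begin{cases}|d_n-h|&\text{after a correct response,}\\ d_n+h&\text{after a wrong response.}\end{cases}\tag{3}
$$

Square and take expectations:

$$
E[d_{n+1}^2]\le E\big[p(d_n-h)^2+q(d_n+h)^2\big]=E[d_n^2]-2\gamma h\,E[d_n]+h^2.\tag{4}
$$

Let n → ∞. By (2) the two second moments have the same limit, so they cancel and leave $2\gamma h\,E[d_\infty]\le h^2$. Thus

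$$
\Big|\lim_{n\to\infty}E[\lambda(n)]-\lambda^*\Big|\le E[d_\infty]\le\frac{1}{2\gamma N},
$$

which tends to 0 as N → ∞. ∎

**Remark.** The textbook fact (2) says nothing about where the limit lies. For completeness, here is Markov's classical argument for it. Put $u_n(x)=E[g(\lambda(n))\mid\lambda(0)=x]$. Each $u_{n+1}(x)$ is an average of values of $u_n$, so the intervals $[\min u_n,\max u_n]$ are nested. Since N responses "decrease" lead from any x to 0, each $u_{n+N}(x)$ is an average of values of $u_n$ in which $u_n(0)$ has weight at least $q^N$. The length of the interval is therefore multiplied by at most $1-q^N$ every N steps, and $u_n$ converges to a constant.

The second theorem of [1] asserts convergence with probability 1. The limit in question is in N, because for fixed N the walk visits every grid point infinitely often. The proof in [1] ends by concluding that a shrinking neighborhood of λ\* carries probability tending to one. Part (a) below gives that statement, and part (b) gives almost sure convergence in the literal sense.

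### Theorem II

*Let 1/2 < p < 1 and λ\* ∈ [0,1], and write $\lambda_N(\infty)$ for λ(∞) at resolution N.*

*(a) For every N,*

$$
P\big[\,|\lambda_N(\infty)-\lambda^*|<N^{-1/2}\,\big]\ge 1-\frac{1}{2\gamma\sqrt N}.
$$

*(b) However the variables $\lambda_1(\infty),\lambda_2(\infty),\dots$ are placed on a common probability space, $\lambda_N(\infty)\to\lambda^*$ with probability 1 as N → ∞.*

**Proof:** Part (a) follows from Theorem I and Markov's inequality.

For (b), cube (3) and use $|d-h|^3\le(d-h)^3+2h^3$, which holds for all d ≥ 0. Since 2p − γ = 1, this gives

$$
E[d_{n+1}^3]\le E[d_n^3]-3\gamma h\,E[d_n^2]+3h^2E[d_n]+h^3.
$$

As n → ∞ the third moments cancel. By Theorem I and γ ≤ 1,

$$
E[d_\infty^2]\le\frac{h}{\gamma}E[d_\infty]+\frac{h^2}{3\gamma}\le\frac{h^2}{2\gamma^2}+\frac{h^2}{3\gamma}\le\frac{1}{\gamma^2N^2}.\tag{5}
$$

Hence $\sum_N(\lambda_N(\infty)-\lambda^*)^2$ has finite expectation. With probability 1 the sum is finite, and so its terms tend to zero. ∎

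### II.1 Example

The target λ\* = 1/2 shows that the constant in Theorem I cannot be lowered for any p in (1/2, 1). Here (3) is an equality, except when a wrong response arrives at an end point. In that case the new squared error is 1/4 instead of (1/2+h)², a difference of h + h². The cancellation in (4) therefore gives the identity

$$
2\gamma h\,E[d_\infty]=h^2-q(h+h^2)\,P[d_\infty=1/2].
$$

By (5), $P[d_\infty=1/2]\le 4h^2/\gamma^2$. Dividing the identity by $2\gamma h^2$, we obtain

$$
\lim_{N\to\infty}N\,E|\lambda_N(\infty)-\lambda^*|=\frac{1}{2(2p-1)}.
$$

## III. STOCHASTIC POINT LOCATION AND OPTIMIZATION

Oommen proposes using the scheme to tune a parameter of an optimization algorithm, with responses derived from sign changes of a derivative. Such responses may depend on the whole history, so the walk need not be a Markov chain. Inequality (4) still applies if the responses are accurate enough. This accuracy is a hypothesis, and we do not establish it for any particular optimizer.

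### Theorem III

*Let 1/2 < p ≤ 1, γ = 2p − 1, λ\* ∈ [0,1] and N ≥ 2. Suppose that, whenever λ(n) ≠ λ\*, the response is correct with conditional probability at least p given the past. Then the scheme (1) satisfies, for every n ≥ 1,*

$$
E\big[(\lambda(n)-\lambda^*)^2\big]\le\Big(1-\frac{2\gamma}{N}\Big)^n+\frac{1}{2\gamma N}.
$$

*Consequently, if the hypothesis holds with the same p for all N, then*

$$
\lim_{N\to\infty}\ \limsup_{n\to\infty}E|\lambda(n)-\lambda^*|=0.
$$

**Proof:** We have $(d_n-h)^2\le(d_n+h)^2$, with equality when $d_n=0$. So (4) remains true when the probability of a correct response exceeds p, whatever the environment does at λ\*. Since $d_n\le1$, we have $d_n\ge d_n^2$, and (4) yields

$$
E[d_{n+1}^2]-\frac{h}{2\gamma}\le(1-2\gamma h)\Big(E[d_n^2]-\frac{h}{2\gamma}\Big).
$$

Here 0 ≤ 1 − 2γh < 1. Iterating from $E[d_0^2]\le1$ gives the bound. The last assertion follows from $E[d_n]^2\le E[d_n^2]$. ∎

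This proof does not use (2). It also covers the faultless environment p = 1, which the proof in [1] implicitly excludes by dividing by q. The upper limit is needed there: if λ\* is off the grid, the walk eventually alternates between the two neighboring grid points, and from a fixed start E[λ(n)] has no limit.

## IV. COMPARISON WITH EXPERIMENTAL RESULTS

We report no new experiments. Table I compares the bound of Theorem I with the values of |E[λ(∞)] − λ\*| obtained from [1, Table I]. The bound controls the mean absolute error, so it also controls this smaller quantity.

**Table I:** Error of the limiting mean for λ\* = 0.9123, with the bound of Theorem I in parentheses.

| N | p = 0.70 | p = 0.85 | p = 0.95 |
|---|---|---|---|
| 4 | 0.1653 (0.3125) | 0.0782 (0.1786) | 0.0478 (0.1389) |
| 64 | 0.0014 (0.0195) | 0.0018 (0.0112) | 0.0018 (0.0087) |
| 4096 | 0.00007 (0.00031) | 0.00007 (0.00017) | 0.00007 (0.00014) |

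## V. CONCLUSIONS

For independent responses with 1/2 < p < 1, the asymptotic optimality of Oommen's scheme follows from the one-step change in its squared error, without finding the stationary distribution. The same calculation gives the best constant in the 1/N bound on the limiting mean absolute error. It also gives a finite-time bound for history-dependent responses whose conditional accuracy is at least a fixed p > 1/2.
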